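# Optimal depth of neural networks with layers in a Banach lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many layers a neural network needs to solve a nonlinear equation in infinite dimensions, when its hidden layers may be arbitrary Banach lattices and its weights arbitrary bounded operators. We first consider the inversion of the two-layer ReLU network $u\mapsto u+(\kappa-1)K^*(Ku)_+$ on a Hilbert space, where $\|K\|\le 1$. For the worst $K$, the least uniform error on the unit ball with $L$ hidden layers is, within a factor of two, $q^{L+1}/(1+q)$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Thus the optimal rate of first-order methods cannot be improved even by infinitely wide networks designed with full knowledge of $K$. We then treat quasilinear elliptic equations whose constitutive law has a kink. Here accuracy $\varepsilon$ requires depth of order $\log(1/\varepsilon)$, even for a single linear observation of the solution, and unrolled gradient descent attains this order.

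## 1 Introduction

A two-layer ReLU network between Banach spaces $\mathcal X$ and $\mathcal Y$ is a map
$$x\mapsto A(Bx+c)_+, \tag{1.1}$$
where $B\colon\mathcal X\to\mathcal Z$ and $A\colon \mathcal Z\to\mathcal Y$ are bounded linear operators, $c\in\mathcal Z$, and the positive part is taken in a vector lattice $\mathcal Z$. Korolev [1] used this formulation to extend the variation spaces and Monte-Carlo rates of [2, 3] to nonlinear operators. Compositions of such maps include neural operators [4] and many learned reconstruction methods for inverse problems [5].

The map to be learned in these applications is usually given implicitly, as the solution operator of an equation. A basic example is
$$u+(\kappa-1)K^*(Ku)_+=f, \tag{1.2}$$
which asks us to invert a two-layer network. It is the optimality condition of a variational denoiser, the dual form of Tikhonov regularisation with a positivity constraint, and a monotone equilibrium layer in the sense of [6]. For $K=\nabla$ it is a quasilinear elliptic equation.

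Networks for such problems are commonly obtained by unrolling an iterative solver. This gives depth $O(\log(1/\varepsilon))$ for accuracy $\varepsilon$, and it underlies many approximation theorems for differential equations [7–9]. The hope behind learned iterations, going back to [10], is that better weights allow far fewer layers.

Existing lower bounds do not decide whether this is possible. First-order methods cannot beat the rate
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1} \tag{1.3}$$
on convex problems with condition number $\kappa$ [11, 12]. That bound rests on restricted access to the objective, and its standard hard instance is quadratic, so a network solves it with no hidden layer at all. The depth separations in [13–15] restrict the width, and the bounds for operator learning in [16] count parameters. Neither approach applies when a single layer has infinitely many neurons. The norm-based separations in [17, 18] allow any width, but compare one hidden layer with two.

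Our goal is to determine the depth needed when nothing else is restricted. We measure the error uniformly on a ball, since on compact sets fixed depth is already universal [19]. Remark 4.4 explains what this means for discretised problems.

Section 2 introduces the class of networks. Section 3 constructs probability distributions that no network of a given depth can tell apart. We apply them to (1.2) in Section 4 and to elliptic equations in Section 5.

Several ingredients are borrowed. Tree-structured distributions have been proposed as models for the benefit of depth in [20, 21]. Our induction resembles round elimination in communication complexity [22], and Lemma 3.3 is a replacement argument in the spirit of [23]. Section 4 embeds Nesterov's tridiagonal example [12] in a nonlinear problem, and Section 5 uses iterated laminates [24]. The upper bounds come from classical iterations. To our knowledge, the lower bounds are new.

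**Main contributions.**

- We prove an indistinguishability theorem for every depth, valid for all Banach lattices, bounded weights and pointwise Lipschitz activations (Theorem 3.5).
- We determine the worst-case error for (1.2) within a factor of two, for every depth and every condition number (Theorems 4.1 and 4.2).
- We obtain the asymptotically exact worst-case depth for non-negative Tikhonov regularisation (Corollary 4.3).
- We show that the optimal depth has order $\log(1/\varepsilon)$ for a class of elliptic equations that includes elasto-plastic and Huber-type laws (Theorem 5.3).

**Notation.** All spaces are real. The norm of an affine map means the norm of its linear part. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ and $\|\cdot\|_2$ for $L^2$ norms. Finite sets carry the uniform probability measure unless another law is specified. A node of a tree is considered to lie below itself.

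## 2 Deep networks in Banach lattices

Let $\mathcal Z$ be a Banach lattice. For $z\in\mathcal Z^n$, the element $|z|:=(\sum_i|z_i|^2)^{1/2}\in\mathcal Z$ is defined by the lattice functional calculus [25, §1.d]. With the componentwise order and the norm $\|\,|z|\,\|_{\mathcal Z}$, the space $\mathcal Z^n$ is a Banach lattice.

**Definition 2.1 (Networks).** An *activation* is a map $\sigma\colon\mathcal Z^n\to\mathcal Z^n$ such that
$$|\sigma(z)-\sigma(z')|\le|z-z'|\quad\text{in }\mathcal Z .$$
A *network of depth $L$ with $n$ channels* is a map
$$\Phi=A_L\circ\sigma_L\circ A_{L-1}\circ\dots\circ\sigma_1\circ A_0\colon\mathcal X\to\mathcal Y,$$
where $\sigma_\ell$ is an activation on $\mathcal Z_\ell^n$ for some Banach lattice $\mathcal Z_\ell$, and the $A_\ell$ are bounded affine maps. We put $M(\Phi):=\prod_\ell\|A_\ell\|$. For a map $\mathcal S$ from a ball $\mathbb B\subset\mathcal X$ to $\mathcal Y$, define
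$$E_L(\mathcal S):=\inf_\Phi\ \sup_{x\in\mathbb B}\|\mathcal S(x)-\Phi(x)\|,$$
where the infimum is over all networks of depth $L$, with no bound on $n$ or $M(\Phi)$.

Depth counts hidden layers, so (1.1) has depth one. Each channel is an entire Banach lattice.

**Example 2.2.** The ReLU is an activation on every Banach lattice. On $L^p(D)^n$ with $D$ bounded, so is the pointwise application of any $1$-Lipschitz map $\mathbb R^n\to\mathbb R^n$. Other Lipschitz constants can be absorbed into the weights, so a whole pointwise subnetwork counts as one layer. Skip connections are covered by taking direct sums and letting the activation be the identity on one summand.

**Remark 2.3.** A function $x\mapsto\int(Kx)_+\,da(K)$ in the variation space $\mathcal F_1(\mathcal X;\ell^2)$ of [1] is a network of depth one, with $\mathcal Z_1=L^1(|a|;\ell^2)$.

Let $\Omega$ be a finite set. A *quadratic seminorm* on $\mathbb R^\Omega$ is an expression $Q(p)=(\sum_k|\Lambda_kp|^2)^{1/2}$, where the $\Lambda_k$ are finitely many linear functionals that vanish on constants. The same formula defines $Q(p)\in\mathbb R$ for $p\colon\Omega\to\mathbb R^n$, and $Q(\varphi)\in\mathcal Z$ for $\varphi\colon\Omega\to\mathcal Z^n$. The next lemma reduces statements about layers to statements about individual neurons.

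**Lemma 2.4.** *Let $\varphi\colon\Omega\to\mathcal Z^n$ and let $Q,Q_1,\dots,Q_k$ be quadratic seminorms.*

*(i) If $\widetilde{\mathcal Z}$ is a Banach lattice and $A\colon\mathcal Z^n\to\widetilde{\mathcal Z}^{n'}$ is bounded and affine, then $\|Q(A\circ\varphi)\|\le2\|A\|\,\|Q(\varphi)\|$.*

*(ii) Suppose that $Q(\sigma\circ p)\le\sum_iQ_i(p)$ for all $p\colon\Omega\to\mathbb R^n$ and all $1$-Lipschitz $\sigma\colon\mathbb R^n\to\mathbb R^n$. Then $Q(\sigma\circ\varphi)\le\sum_iQ_i(\varphi)$ in $\mathcal Z$ for every activation $\sigma$.*

*Proof.* Krivine's form of Grothendieck's inequality [25, Thm. 1.f.14] states that every bounded linear operator $T$ between Banach lattices satisfies
$$\Big\|\Big(\sum_k|Tz_k|^2\Big)^{1/2}\Big\|\le K_G\|T\|\,\Big\|\Big(\sum_k|z_k|^2\Big)^{1/2}\Big\|,$$
where $K_G<2$. Taking $z_k=\Lambda_k\varphi$ gives (i).

For (ii), the components of all $\varphi(x)$ and $\sigma(\varphi(x))$ lie in one principal ideal. By Kakutani's theorem this ideal is lattice isomorphic to a space of continuous functions on a compact set, where square functions are computed pointwise. At each point $t$, the assignment $\varphi(x)(t)\mapsto\sigma(\varphi(x))(t)$ is well defined and $1$-Lipschitz. It extends to $\mathbb R^n$ by Kirszbraun's theorem, so the hypothesis applies at $t$. ∎

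## 3 Random labellings with hidden scales

### 3.1 Definitions

Fix $L\ge0$, $m\ge2$ and positive multiples $h_1,\dots,h_{L+1}$ of $m$. Consider the complete $m$-ary tree of height $h_1+\dots+h_{L+1}$, with the children of each node indexed by $\mathbb Z_m$. Let $V_\ell$ be the set of nodes at distance $h_1+\dots+h_\ell$ from the leaves. Thus $V_0$ consists of the leaves and $V_{L+1}$ of the root. We identify a labelling $y\in\mathbb Z_m^{V_\ell}$ with its graph in $V_\ell\times\mathbb Z_m$.

**Definition 3.1 (Refinement).** A *refinement* of a labelling $z$ of $V_\ell$ is the random labelling of $V_{\ell-1}$ obtained as follows, independently for each $u\in V_\ell$.

1. Choose a *scale* $k\in\{1,\dots,h_\ell\}$ uniformly, subject to $k\equiv z_u\pmod m$.
2. For each node $c$ at distance $k-1$ below $u$, choose an independent uniform $s_c\in\mathbb Z_m$.
3. Give the label $s_c+i$ to all nodes of $V_{\ell-1}$ below the $i$-th child of $c$.

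Refining $L+1$ times, starting from the root label $j$, gives a law $\pi_j$ on $\Omega:=\mathbb Z_m^{V_0}$.

A label is therefore recorded only in the scale at which the labels beneath it oscillate. We shall see that each layer can undo at most one refinement.

Fix $\ell\ge1$. For $w=(v,i)\in V_\ell\times\mathbb Z_m$, let $\omega_w$ be a random labelling of the leaves below $v$, generated from the label $i$ at $v$. We take all $\omega_w$ independent. Every function $P$ of these variables has an orthogonal Hoeffding decomposition $P=\sum_SP_S$, where $P_S$ depends only on $(\omega_w)_{w\in S}$ and has mean zero in each of them [26, §8.3]. The *degree* of $P$ is the largest $|S|$ with $P_S\ne0$, and $\operatorname{Var}P=\sum_{S\neq\emptyset}\|P_S\|_2^2$.

For a function $p$ on $\Omega$ and a labelling $y$ of $V_\ell$, put $p[y]:=p((\omega_w)_{w\in y})$.

**Definition 3.2.** For labellings $y,y'$ of $V_\ell$, define quadratic seminorms by
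$$b_{y,y'}(p)^2:=\big\|\mathbb E\big(p[y]-p[y']\,\big|\,\omega_w,\ w\in y\cap y'\big)\big\|_2^2=\sum_{S\subset y\cap y'}\|p[y]_S-p[y']_S\|_2^2,$$
$$e_y(p)^2:=\sum_S|S|\,\|p[y]_S\|_2^2 .$$
If $y,y'$ are random, then $(\mathbb Eb_{y,y'}^2)^{1/2}$ and $(\mathbb Ee_y^2)^{1/2}$ are again quadratic seminorms. For $\varphi\colon\Omega\to\mathcal Z^n$, set
$$\beta_\ell(\varphi):=\sup\big\|(\mathbb Eb_{y,y'}^2)^{1/2}(\varphi)\big\|,\qquad \eta(\varphi):=\max_{\ell\ge1}\ \sup\big\|(\mathbb Ee_y^2)^{1/2}(\varphi)\big\|,$$
where the suprema are over all joint laws of labellings of $V_\ell$.

The quantity $2e_y(p)^2$ is the sum over $w$ of the mean squared change in $p[y]$ when $\omega_w$ is resampled. Hence Lemma 2.4(ii) gives, for every activation,
$$\eta(\sigma\circ\varphi)\le\eta(\varphi). \tag{3.1}$$

### 3.2 The effect of one layer

Let $1\le\ell\le L$. For a function $P$ of the variables $\omega_w$, $w\in V_\ell\times\mathbb Z_m$, and a labelling $y$ of $V_\ell$, write $P^y:=\sum_{S\subset y}P_S$.

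**Lemma 3.3.** *Let $P$ be $\mathbb R^n$-valued of degree at most $r$, and let $\sigma\colon\mathbb R^n\to\mathbb R^n$ be $1$-Lipschitz. Let $y,y'$ be refinements, independent of $\omega$, of any two labellings of $V_{\ell+1}$. Then*
$$|\mathbb E\sigma(P^y)-\mathbb E\sigma(P^{y'})|\le C\,h_{\ell+1}^{-1/4}(\operatorname{Var}P)^{1/2},$$
*where $C$ depends only on $m,n,r$ and $h_1,\dots,h_\ell$.*

The proof is given in Appendix A.

**Proposition 3.4.** *For every $\varepsilon>0$ there is a constant $C(\varepsilon)$, depending only on $\varepsilon$ and $m$, with the following property. If $h_{\ell+1}$ is large enough in terms of $\varepsilon,m,n,h_1,\dots,h_\ell$, then every $\varphi\colon\Omega\to\mathcal Z^n$ and every activation $\sigma$ satisfy*
$$\beta_{\ell+1}(\sigma\circ\varphi)\le\varepsilon\,\eta(\varphi)+C(\varepsilon)\,\beta_\ell(\varphi).$$

*Proof.* We first consider $p\colon\Omega\to\mathbb R^n$ and a $1$-Lipschitz $\sigma$. Fix $r\in\mathbb N$ and let $y^\circ$ be an independent uniform labelling of $V_\ell$. For each set $S$ with $|S|\le r$ that is contained in some labelling, define
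$$P_S:=\mathbb E_{y^\circ}\big(p[y^\circ]_S\,\big|\,S\subset y^\circ\big).$$
Let $P$ be the sum of these Hoeffding components. The event $S\subset y^\circ$ has probability at least $m^{-r}$. Jensen's inequality therefore gives
$$\operatorname{Var}P\le m^r\,\mathbb Ee_{y^\circ}(p)^2 \tag{3.2}$$
and, for every labelling $y$ of $V_\ell$,
$$\begin{aligned}\|p[y]-P^y\|_2^2&=\sum_{|S|>r}\|p[y]_S\|_2^2+\sum_{S\subset y,\ |S|\le r}\|p[y]_S-P_S\|_2^2\\&\le r^{-1}e_y(p)^2+m^r\,\mathbb Eb_{y,y^\circ}(p)^2 .\end{aligned} \tag{3.3}$$

Let $z,z'$ be labellings of $V_{\ell+1}$ and let $U$ be the set of nodes where they agree. Couple their refinements $y,y'$ so that they coincide below $U$, keeping the choices below different nodes independent. Let $\mathcal G$ be the $\sigma$-algebra generated by the labels and the variables $\omega_w$ below $U$. Conditioning on $\mathcal G$ fixes the leaves below $U$ and averages over the others. Therefore
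$$b_{z,z'}(\sigma\circ p)=\big\|\mathbb E\big(\sigma(p[y])-\sigma(p[y'])\,\big|\,\mathcal G\big)\big\|_2 .$$

Given $\mathcal G$, we have $P^y=\widetilde P^{y}$ and $P^{y'}=\widetilde P^{y'}$ for a single function $\widetilde P$ of the remaining variables. It is the sum of those $P_S$ for which the part of $S$ below $U$ is contained in $y$, with the variables below $U$ frozen. Its degree is at most $r$, and $\mathbb E\operatorname{Var}\widetilde P\le\operatorname{Var}P$ by orthogonality.

Now replace $p[y],p[y']$ by $P^y,P^{y'}$ using (3.3), apply Lemma 3.3 conditionally on $\mathcal G$, and use (3.2). This yields
$$\begin{aligned}b_{z,z'}(\sigma\circ p)\le{}&\sum_{\tilde y=y,\,y'}\Big(r^{-1/2}\big(\mathbb Ee_{\tilde y}(p)^2\big)^{1/2}+m^{r/2}\big(\mathbb Eb_{\tilde y,y^\circ}(p)^2\big)^{1/2}\Big)\\&+C\,h_{\ell+1}^{-1/4}m^{r/2}\big(\mathbb Ee_{y^\circ}(p)^2\big)^{1/2}.\end{aligned}$$
By Minkowski's inequality, the same bound holds in mean square over any law of $(z,z')$. None of the laws involved depends on $p$ or $\sigma$, so Lemma 2.4(ii) applies and gives
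$$\beta_{\ell+1}(\sigma\circ\varphi)\le\big(2r^{-1/2}+C\,h_{\ell+1}^{-1/4}m^{r/2}\big)\eta(\varphi)+2m^{r/2}\beta_\ell(\varphi).$$
Take $r=\lceil16/\varepsilon^2\rceil$ and then $h_{\ell+1}$ large. ∎

### 3.3 Networks of arbitrary depth

For $x\in\Omega$, let $\mathbb 1_x\in\ell^\infty(V_0\times\mathbb Z_m)$ be the indicator of its graph.

**Theorem 3.5 (Indistinguishability).** *For all $L,m,n$ and $\delta>0$ there are heights $h_1,\dots,h_{L+1}$ such that every network $\Phi\colon\ell^\infty(V_0\times\mathbb Z_m)\to\mathcal Y$ of depth $L$ with $n$ channels satisfies*
$$\big\|\mathbb E_{\pi_j}\Phi(\mathbb 1_x)-\mathbb E_{\pi_{j'}}\Phi(\mathbb 1_x)\big\|\le\delta M(\Phi),\qquad j,j'\in\mathbb Z_m .$$

*Proof.* Put $\varphi_0(x):=\mathbb 1_x$ and $\varphi_\ell:=\sigma_\ell\circ A_{\ell-1}\circ\varphi_{\ell-1}$. Each coordinate of $\varphi_0$ depends on a single leaf, so $\eta(\varphi_0)\le1$. The label of that leaf is uniform whatever the label of its ancestor in $V_1$, so $\beta_1(\varphi_0)=0$.

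Let $M_\ell:=\prod_{i<\ell}2\|A_i\|$. Lemma 2.4(i) and (3.1) give $\eta(\varphi_\ell)\le M_\ell$. If Proposition 3.4 applies at each level $\ell$ with tolerance $\varepsilon_\ell$, then
$$\beta_{\ell+1}(\varphi_\ell)\le\varepsilon_\ell M_\ell+2\|A_{\ell-1}\|\,C(\varepsilon_\ell)\,\beta_\ell(\varphi_{\ell-1}),$$
and consequently
$$\beta_{L+1}(\varphi_L)\le M_L\sum_{\ell=1}^L\varepsilon_\ell\prod_{i=\ell+1}^{L}C(\varepsilon_i).$$
The constants $C(\varepsilon_i)$ do not depend on the heights. We may thus choose $\varepsilon_L,\dots,\varepsilon_1$, in this order, to make the sum at most $2^{-L}\delta$. We then take $h_1=m$ and choose $h_2,\dots,h_{L+1}$, in this order, as Proposition 3.4 requires.

At the root, $b_{j,j'}(\varphi_L)=|\mathbb E_{\pi_j}\varphi_L-\mathbb E_{\pi_{j'}}\varphi_L|$. Applying $A_L$ finishes the proof. ∎

## 4 Inverting a two-layer network

Let $\mathcal H$ be a Hilbert space, $\mathcal Z$ an $L^2$ space, and $K\colon\mathcal H\to\mathcal Z$ a linear operator with $\|K\|\le1$. Fix $\kappa>1$ and let $q$ be as in (1.3). The map
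$$N(u):=u+(\kappa-1)K^*(Ku)_+$$
is the gradient of a $1$-strongly convex function, so it has a $1$-Lipschitz inverse $\mathcal S_K$ with $\mathcal S_K(0)=0$. In this section $\mathbb B$ is the unit ball of $\mathcal H$.

### 4.1 Approximation theorems

The upper bound comes from the Peaceman–Rachford iteration [27], in the form used for composites in [28]. Its rate is known [29]; we include the proof to obtain the constant.

**Theorem 4.1 (Direct approximation).** *For every $K$ and $L\ge0$, some ReLU network of depth $L$ approximates $\mathcal S_K$ on $\mathbb B$ with error at most $2q^{L+1}/(1+q)$.*

*Proof.* The map $Ju:=(Ku,(I-K^*K)^{1/2}u)$ is an isometry into $\mathcal Z\oplus\mathcal H$, so $R:=2JJ^*-I$ is orthogonal. For $f\in\mathbb B$ put
$$u:=\mathcal S_Kf,\qquad w:=Ju,\qquad p:=w+(\kappa-1)\big((Ku)_+,0\big),\qquad s:=w+\kappa^{-1/2}p.$$
Then $J^*p=f$ and $u=J^*s-\kappa^{-1/2}f$. Considering the two signs of $Ku$ separately, we find
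$$w-\kappa^{-1/2}p=\sigma(s),\qquad\text{where }\sigma(s',s''):=q\,(-|s'|,s'').$$
Applying $R$ gives $s=R\sigma(s)+s_0$, with $s_0:=2\kappa^{-1/2}Jf$. Moreover,
$$(1-q^2)\|s\|^2=\|s\|^2-\|\sigma(s)\|^2=4\kappa^{-1/2}\langle u,f\rangle\le4\,\frac{1-q}{1+q},$$
so $\|s\|\le2/(1+q)$.

The iterates $s_{k+1}:=R\sigma(s_k)+s_0$ satisfy $\|s-s_L\|\le q^{L+1}\|s\|$. Hence $f\mapsto J^*s_L-\kappa^{-1/2}f$ has the stated error. Each iteration is one ReLU layer, because $|z|=z_++(-z)_+$ and $z=z_+-(-z)_+$, where we order $\mathcal H$ by an orthonormal basis. ∎

**Theorem 4.2 (Optimality).** *For every $\kappa>1$ there is an operator $K\colon\ell^2\to\ell^2$ with $\|K\|\le1$ such that*
$$E_L(\mathcal S_K)\ge\frac{q^{L+1}}{1+q}\qquad\text{for all }L\ge0 .$$

*Proof. Step 1: a finite-dimensional block.* Fix $L$, $m$ and heights as in Section 3. Let $\chi_j$, $j\in\mathbb Z_m$, be the coordinate functions on $G:=\{\pm1\}^m$. They are orthonormal, and their average $\bar\chi$ has norm $m^{-1/2}$. Set
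$$\mathcal H:=\bigoplus_{\ell=0}^{L+1}L^2(V_\ell\times G).$$
We regard a function on $V_\ell$ also as a function on $V_{\ell-1}$, by passing to ancestors.

On $L^2(V_{\ell-1}\times G)$, let $T_k$ average the first variable over the nodes that have the same ancestor at distance $k$ below $V_\ell$. The operators
$$\Pi_j:=\sum_{1\le k\le h_\ell,\ k\equiv j}(T_k-T_{k-1}),\qquad j\in\mathbb Z_m,$$
are mutually orthogonal projections. They commute with multiplication by functions on $V_\ell$.

Let $a_0=a_{L+1}=\sqrt{1-q}$, and $a_\ell=1$ otherwise. For $1\le\ell\le L+1$ and $j\in\mathbb Z_m$ define
$$(Ku)_{\ell,j,\pm}:=\tfrac12\big(\pm a_{\ell-1}\Pi_ju_{\ell-1}-a_\ell\langle u_\ell,\chi_j\rangle_{L^2(G)}\big)\in L^2(V_{\ell-1}\times G).$$
The parallelogram law and Bessel's inequality give
$$\|Ku\|^2\le\tfrac12\sum_{\ell=1}^{L+1}\big(\|u_{\ell-1}\|^2+\|u_\ell\|^2\big)\le\|u\|^2.$$

*Step 2: an approximate solution.* Let $y^{L+1},\dots,y^0=x$ be successive refinements of a root label. Put $Y_\ell(v,\cdot):=\chi_{y^\ell_v}$, and let $\mathbb 1_{\ell,j}$ be the indicator of $\{v:y^\ell_v=j\}$. The function $Y_\ell$ takes the values $\pm1$, and Definition 3.1 gives
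$$\langle Y_\ell,\chi_j\rangle_{L^2(G)}=\mathbb 1_{\ell,j},\qquad \Pi_jY_{\ell-1}=\mathbb 1_{\ell,j}\,(Y_{\ell-1}-\bar\chi). \tag{4.1}$$
Consider the element $u$ with components
$$u_\ell:=\frac{r_\ell}{a_\ell}Y_\ell,\qquad r_\ell:=\frac{\sqrt{1-q}}{1+q}\,q^\ell .$$
Below, $\approx$ means that the two sides differ by at most $Cm^{-1/2}$ in the norm of the whole direct sum, with $C$ depending only on $\kappa$ and $L$.

By (4.1), $(Ku)_{\ell,j,\pm}\approx\frac12\mathbb 1_{\ell,j}(\pm r_{\ell-1}Y_{\ell-1}-r_\ell)$. With $d_\ell:=r_{\ell-1}-r_\ell>0$, it follows that
$$\big((Ku)_+\big)_{\ell,j,\pm}\approx\tfrac12d_\ell\,\mathbb 1_{\ell,j}\,\mathbb 1_{\{Y_{\ell-1}=\pm1\}} .$$
Under $K^*$, the terms with index $\ell$ on the right contribute $\frac14a_{\ell-1}d_\ell(Y_{\ell-1}-\bar\chi)$ to component $\ell-1$, and $-\frac14a_\ell d_\ell Y_\ell$ to component $\ell$. Since $(\kappa-1)/4=q/(1-q)^2$, we obtain
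$$N(u)_\ell\approx a_\ell\Big(\frac{r_\ell}{a_\ell^2}+\frac q{(1-q)^2}(d_{\ell+1}-d_\ell)\Big)Y_\ell,\qquad d_0:=d_{L+2}:=0 .$$
Substituting $r_\ell$ shows that the coefficient of $Y_\ell$ is $1$ for $\ell=0$ and vanishes for $1\le\ell\le L+1$.

Thus $N(u)\approx f_x:=(Y_0,0,\dots,0)$, which is a unit vector. As $\mathcal S_K$ is $1$-Lipschitz, every $x$ in the support of $\pi_j$ satisfies
$$(\mathcal S_Kf_x)_{L+1}\approx\gamma\chi_j,\qquad\gamma:=\frac{q^{L+1}}{1+q}. \tag{4.2}$$

*Step 3: the lower bound.* Let $K$ now be the direct sum of these blocks over the countably many choices of $L$, $m$ and heights. Its domain and its target lattice are isometric to $\ell^2$, and $\mathcal S_K$ acts blockwise.

Let $\Phi$ be a network of depth $L$ with uniform error $E$ on $\mathbb B$. Given $m$ and $\delta$, take the block whose heights are supplied by Theorem 3.5. The vector $f_x$ is the image of $\mathbb 1_x$ under a linear map of norm at most $\sqrt m$. The vectors $g_j:=\mathbb E_{\pi_j}\Phi(f_x)_{L+1}$ therefore satisfy
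$$\|g_j-g_0\|\le\delta\sqrt m\,M(\Phi).$$
By (4.2), they also satisfy $\|g_j-\gamma\chi_j\|\le E+Cm^{-1/2}$.

The unit vectors $\nu_j:=(\chi_j-\bar\chi)/\sqrt{1-1/m}$ sum to zero. Hence
$$\gamma\sqrt{1-1/m}=\frac1m\sum_j\langle\gamma\chi_j-g_0,\nu_j\rangle\le E+Cm^{-1/2}+\delta\sqrt m\,M(\Phi).$$
Let $\delta\to0$ and then $m\to\infty$ to get $E\ge\gamma$. ∎

In particular, by Remark 2.3, the inverse of a well-conditioned two-layer network can lie at positive uniform distance from the whole variation space $\mathcal F_1$.

### 4.2 Variational regularisation

For $A\colon\ell^2\to\ell^2$ with $\|A\|\le1$ and $\alpha>0$, consider the regularised inverse
$$\mathcal R_\alpha f:=\operatorname*{arg\,min}_{z\ge0}\ \|Az-f\|^2+\alpha\|z\|^2 .$$

**Corollary 4.3.** *Fix $\alpha>0$. As $\varepsilon\to0$, depth*
$$(1+o(1))\,\frac{\log(1/\varepsilon)}{2\operatorname{arsinh}\sqrt\alpha}$$
*suffices to approximate $\mathcal R_\alpha$ on $\mathbb B$ with error $\varepsilon$ for every $A$, and is necessary for some $A$.*

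*Proof.* Put $K=A^*$ and $\kappa=1+1/\alpha$, so that $\log(1/q)=2\operatorname{arsinh}\sqrt\alpha$. The optimality condition is $z=\alpha^{-1}(K(f-K^*z))_+$. It gives
$$\mathcal S_Kf=f-A\mathcal R_\alpha f,\qquad \mathcal R_\alpha f=\alpha^{-1}(K\mathcal S_Kf)_+ .$$
Hence $E_L(\mathcal S_K)\le E_L(\mathcal R_\alpha)\le\alpha^{-1}E_{L-1}(\mathcal S_K)$, and Theorems 4.1 and 4.2 apply. ∎

**Remark 4.4 (Discretisation).** For given $L$, $n$ and a given bound on $M(\Phi)$, the proof of Theorem 4.2 uses one finite-dimensional block. It bounds the mean error under the uniform mixture of the $\pi_j$. Networks with a fixed number of channels can therefore beat the bound by a fixed margin on successive finite truncations of $K$ only if the norms of their weights diverge. The dimensions produced by our proof grow extremely fast, so it gives no useful estimate at practical resolutions.

## 5 Quasilinear elliptic equations

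The operator in Theorem 4.2 was built to be difficult. We now show that geometric convergence is also the best possible for a standard class of equations.

### 5.1 Setting

Let $D\subset\mathbb R^d$, $d\ge2$, be bounded and open, and let $0<\lambda<\Lambda$. Let $F=\nabla W$, where $W\in C^1(\mathbb R^d)$ and both $W-\frac\lambda2|\cdot|^2$ and $\frac\Lambda2|\cdot|^2-W$ are convex. For $g\in L^\infty(D;\mathbb R^d)$, denote by $\mathcal S_Fg$ the unique solution of
$$\operatorname{div}\big(F(\nabla u)+g\big)=0,\qquad u\in H^1_0(D). \tag{5.1}$$
We give $H^1_0(D)$ the norm $\|\nabla u\|_2$ and put $\rho:=(\Lambda-\lambda)/(\Lambda+\lambda)$.

**Assumption 1 (Kink).** There is a scalar function $\phi$ with $F(s\mathbf e_1)=\phi(s)\mathbf e_1$. Moreover, for some $s_0\in\mathbb R$, some $\vartheta\in(0,1]$ and all small $s>0$,
$$|\phi(s_0+s)+\phi(s_0-s)-2\phi(s_0)|\ge\vartheta(\Lambda-\lambda)s .$$

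**Example 5.1.** The assumption holds for every isotropic law whose radial profile has different one-sided derivatives at some point. It holds with $\vartheta=1$ in the following two cases:

- $F(p)=\lambda p+(\Lambda-\lambda)p_+$, which after scaling gives (1.2) with $K=\nabla$;
- $F(p)=\lambda p+(\Lambda-\lambda)p/\max\{1,|p|\}$, which describes antiplane elasto-plasticity with linear hardening, as well as Huber total variation with a quadratic term.

Fix an open axis-parallel cube $D'\Subset D$ and a function $u_0\in C_c^\infty(D)$ with $\nabla u_0=s_0\mathbf e_1$ on $D'$. Put $g_0:=-F(\nabla u_0)$.

### 5.2 Laminates

A *laminate* is a finite binary tree in which each inner node is declared *series* or *parallel*, and gives its children positive weights that sum to one. Given frequencies $N_v$, we assign a set $D_v$ to each node, starting with $D'$ at the root. The set $D_v$ is divided between the children of $v$ by stripes of period $1/N_v$, whose relative widths are the weights. The stripes are normal to $\mathbf e_1$ at series nodes and to $\mathbf e_2$ at parallel nodes.

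Real numbers $(e_v,f_v)$ are *compatible* if

- at each inner node they are the weighted means of the values at the children;
- the children of a series node have the same $f$;
- the children of a parallel node have the same $e$.

Let $e,f$ be the functions equal to $e_v,f_v$ on $D_v$ for each leaf $v$, and zero outside $D'$.

**Lemma 5.2.** *Given a laminate and $\delta>0$, the frequencies can be chosen so that the following holds. For all compatible numbers in $[-1,1]$ with $e_{\rm root}=0$, there are $w\in H^1_0(D')$ and a divergence-free $b\in L^2(D;\mathbb R^d)$ such that*
$$\|w\|_2+\|\nabla w-e\,\mathbf e_1\|_2+\|(f-f_{\rm root}\mathbb 1_{D'})\mathbf e_1-b\|_2\le\delta .$$

*Proof.* Write $\xi$ for the spatial variable. By telescoping, $e$ is a linear combination of the functions $\mathbb 1_{D_v}\theta_v(N_v\xi_1)$ over the series nodes, where $\theta_v$ is a periodic step function with mean zero and the coefficients are bounded by $2$. Likewise, $f-f_{\rm root}\mathbb 1_{D'}$ is a combination of the functions $\mathbb 1_{D_v}\theta_v(N_v\xi_2)$ over the parallel nodes.

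Let $\Theta_v$ be a periodic primitive of $\theta_v$. Proceeding downwards from the root, choose $\zeta_v\in C_c^\infty(D')$ close to $\mathbb 1_{D_v}$ in $L^2$, and then choose $N_v$ large. At a series node, the function $\zeta_v\Theta_v(N_v\xi_1)/N_v$ is small and its gradient is close to $\mathbb 1_{D_v}\theta_v(N_v\xi_1)\mathbf e_1$. At a parallel node, the divergence-free field
$$(\partial_2,-\partial_1,0,\dots,0)\big(\zeta_v\Theta_v(N_v\xi_2)/N_v\big)$$
is close to $\mathbb 1_{D_v}\theta_v(N_v\xi_2)\mathbf e_1$. The corresponding linear combinations give $w$ and $b$. ∎

### 5.3 Optimal depth

**Theorem 5.3.** *Let Assumption 1 hold, and let $\mathbb B\subset L^\infty(D;\mathbb R^d)$ be a ball containing $g_0$ in its interior. There are $c,C>0$ such that, with errors measured in either $H^1_0(D)$ or $L^2(D)$,*
$$c\,\Big(\frac{\vartheta^2\rho}{32}\Big)^L\le E_L(\mathcal S_F)\le C\rho^L\qquad\text{for all }L\ge0 .$$
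*The lower bound already holds for the scalar map $g\mapsto\int_D\zeta_0\,\mathcal S_Fg$, for a fixed $\zeta_0\in C_c^\infty(D)$.*

*Proof. Upper bound.* Let $\Pi$ be the orthogonal projection of $L^2(D;\mathbb R^d)$ onto $\nabla H^1_0(D)$, and let $\tau=2/(\lambda+\Lambda)$. The map $\mathrm{id}-\tau F$ is $\rho$-Lipschitz on $\mathbb R^d$, and $\nabla u$ is the fixed point of $p\mapsto\Pi(p-\tau F(p)-\tau g)$. Each iteration is one layer on $L^2(D)^{2d}$, where the additional channels carry $g$.

*Lower bound, Step 1: the laminate.* Take the tree of Section 3 with $m=2$ and equal weights. Consider a node whose children are at distance $k\in\{1,\dots,h_\ell\}$ below $V_\ell$. Declare it series if $k$ is odd and parallel if $k$ is even. Directly above each $v\in V_\ell$, $0\le\ell\le L$, insert a parallel node. Its children are $v$, with weight $t:=\vartheta/4$, and a new leaf, with weight $1-t$.

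Put $\tilde\phi(s):=\phi(s_0+s)-\phi(s_0)$ and fix a small $\gamma_0>0$. Given $x\in\{0,1\}^{V_0}$, we attach a *law* $\phi_v\colon\mathbb R\to\mathbb R$ to each node:

- a leaf $v\in V_0$ has the law $\tilde\phi+\gamma_0x_v$, and a new leaf has the law $\tilde\phi$;
- at a parallel node, the law is the weighted mean of the laws of the children;
- at a series node, the inverse of the law is the weighted mean of their inverses.

All these laws have difference quotients in $[\lambda,\Lambda]$, and their values at zero lie in $[0,\gamma_0]$. Starting from $e_{\rm root}=0$, they determine compatible numbers with $f_v=\phi_v(e_v)$.

*Step 2: the gap between the two laws.* Suppose that $x$ arises by successive refinement. Combining two equal laws leaves them unchanged, so the law at a node of $V_\ell$ depends only on its label $i$. Call it $\phi^i_\ell$ and put
$$\psi^i:=(1-t)\tilde\phi+t\phi^i_\ell .$$
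Then $\phi^0_{\ell+1}$ and $\phi^1_{\ell+1}$ are the equally weighted parallel and series combinations of $\psi^0$ and $\psi^1$. In particular, these laws do not depend on the heights.

Let $\gamma_\ell:=|\phi^1_\ell(0)-\phi^0_\ell(0)|$. Both combinations are symmetric, so we may assume that $\psi^1(0)-\psi^0(0)=t\gamma_\ell$. We have $\phi^1_{\ell+1}(0)=\psi^0(s)=\psi^1(-s)$ for a number $s$ with
$$\frac{t\gamma_\ell}{2\Lambda}\le s\le\frac{t\gamma_\ell}{2\lambda}.$$
Since $2\phi^0_{\ell+1}(0)=\psi^0(0)+\psi^1(0)$, it follows that
$$2\gamma_{\ell+1}=\Big|(1-t)\big(\tilde\phi(s)+\tilde\phi(-s)\big)+t\big[\phi^0_\ell(s)-\phi^0_\ell(0)+\phi^1_\ell(-s)-\phi^1_\ell(0)\big]\Big| .$$
The square bracket has modulus at most $(\Lambda-\lambda)s$. As $\gamma_\ell\le\gamma_0$, Assumption 1 applies to $s$ when $\gamma_0$ is small. Hence $2\gamma_{\ell+1}\ge\frac\vartheta2(\Lambda-\lambda)s$, and so
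$$\gamma_{\ell+1}\ge\frac{\vartheta^2(\Lambda-\lambda)}{32\Lambda}\,\gamma_\ell\ge\frac{\vartheta^2\rho}{32}\,\gamma_\ell . \tag{5.2}$$

*Step 3: the gap is visible in the solution.* Define
$$g_x:=g_0+\Big(\gamma_0\sum_{v\in V_0}x_v\mathbb 1_{D_v}-\phi^0_{L+1}(0)\mathbb 1_{D'}\Big)\mathbf e_1 .$$
Then $\|g_x-g_0\|_\infty\le\gamma_0$, so $g_x\in\mathbb B$ for small $\gamma_0$. Moreover, $g_x$ is the image of $\mathbb 1_x$ under an affine map of norm at most $\gamma_0$.

Let $a:=\phi^1_{L+1}(0)-\phi^0_{L+1}(0)$, and let $x$ lie in the support of $\pi_j$, $j\in\{0,1\}$. We write $o(1)$ for terms that the choice of frequencies makes arbitrarily small, simultaneously for the finitely many $x$. Lemma 5.2, after rescaling, provides $w$ with $\|w\|_2=o(1)$ and a divergence-free $b$ such that
$$F(\nabla u_0+\nabla w)+g_x=ja\,\mathbb 1_{D'}\mathbf e_1+b+o(1)\quad\text{in }L^2 .$$

Let $\mu(\zeta):=\int_{D'}\partial_1\zeta$, which is a non-zero element of $H^{-1}(D)$. By (5.1), the difference $z:=\mathcal S_Fg_x-u_0-w$ satisfies
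$$\int_D\big(F(\nabla u_0+\nabla w+\nabla z)-F(\nabla u_0+\nabla w)\big)\cdot\nabla\zeta=-ja\,\mu(\zeta)+o(1)\|\nabla\zeta\|_2$$
for all $\zeta\in H^1_0(D)$. For $j=0$, testing with $z$ gives $\|\nabla z\|_2=o(1)$. For $j=1$, the Lipschitz bound on $F$ and testing with $z$ give, up to terms $o(1)$,
$$\frac{|a|\,\|\mu\|}{\Lambda}\le\|\nabla z\|_2\le\frac{|a|\,\|\mu\|}{\lambda},\qquad -a\,\mu(z)\ge\lambda\|\nabla z\|_2^2 .$$
Fix $\zeta_0\in C_c^\infty(D)$ with $\|\zeta_0-\mu\|_{H^{-1}}\le\lambda^2\|\mu\|/(2\Lambda^2)$. For $j=1$ we then have
$$-\operatorname{sign}(a)\int_D\zeta_0z\ge c_0|a|-o(1),\qquad c_0:=\frac{\lambda\|\mu\|^2}{2\Lambda^2}.$$
Since $\int\zeta_0w=o(1)$, the means of $\int\zeta_0\,\mathcal S_Fg_x$ under $\pi_0$ and $\pi_1$ differ by at least $c_0\gamma_{L+1}-o(1)$.

Now let $\Phi$ be a scalar network of depth $L$ that approximates this observation with error $E$. Choose the heights by Theorem 3.5, and then the frequencies. We obtain
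$$c_0\gamma_{L+1}\le2E+\delta\gamma_0M(\Phi)+o(1).$$
The last two terms can be made arbitrarily small, and (5.2) gives the lower bound for the observation. The bounds in $L^2$ and $H^1_0$ follow, because $\zeta_0$ is a bounded functional on both spaces. ∎

**Remark 5.4.** For the two laws in Example 5.1, the optimal depth lies between $\log(1/\varepsilon)/\log(32/\rho)$ and $\log(1/\varepsilon)/\log(1/\rho)$, up to additive constants. The ratio of these bounds tends to one as $\rho\to0$.

## 6 Summary and conclusions

With infinite-dimensional hidden layers, counting neurons is no longer meaningful, but depth remains a real constraint. For the inversion of a two-layer network, and for non-negative Tikhonov regularisation, no choice of lattices, weights or activations improves the worst-case rate of a classical splitting method. For elliptic equations with a kink, unrolled gradient descent has the optimal order of depth.

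Three questions remain open. Theorem 5.3 does not determine the dependence on $\Lambda/\lambda$ when this ratio is large. We do not know how quickly the weights of shallower networks must grow under mesh refinement. Finally, Definition 2.1 does not cover nonlocal multiplicative layers such as attention.

## A Proof of Lemma 3.3

Write $h=h_{\ell+1}$. All constants depend only on $m,n,r,h_1,\dots,h_\ell$. The claim is trivial if $P$ is constant. Otherwise, replacing $P$ by $P/t$ and $\sigma$ by $\sigma(t\,\cdot)/t$, we may assume that $\operatorname{Var}P=1$.

We use hypercontractivity [26, Ch. 10]: a function $B$ of degree at most $r$ in independent, finitely valued variables satisfies $\|B\|_4\le C\|B\|_2$, where $C$ depends only on $r$ and the smallest atom. The atoms of the $\omega_w$ are bounded below in terms of $m,h_1,\dots,h_\ell$.

For $\tau\in(0,1]$, mollify $\sigma$ to obtain $\sigma_\tau$ with $|\sigma_\tau-\sigma|\le\tau$ and with derivatives of orders two to four bounded by $C\tau^{-3}$. Put $g(y):=\mathbb E_\omega\sigma_\tau(P^y)$.

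*Step 1: the total interaction is bounded.* Say that $S$ *touches* a node $a$ if it contains some $(v,i)$ with $v$ below $a$. Let $I(a)$ be the sum of $\|P_S\|_2^2$ over the sets touching $a$, and let $I(a,b)$ be the sum over the sets touching both $a$ and $b$. For a node $c$ at distance less than $h$ below $V_{\ell+1}$, put
$$\Gamma(c):=\sum_{a\ne b\text{ children of }c}\big(I(a,b)+I(a)I(b)\big).$$
An ordered pair of nodes of $V_\ell$ lies below at most one ordered pair of distinct siblings, and each $S$ involves at most $r$ nodes. Therefore
$$\sum_c\Gamma(c)\le2r^2. \tag{A.1}$$

*Step 2: $g$ is almost additive at each node.* Let $a\ne b$ be children of $c$. Suppose that $y$ has the constant label $s$ below $a$ and the constant label $s'$ below $b$, and fix its other labels. Split
$$P^y=B_0+B_a+B_b+B_{ab}$$
according to whether $S$ touches neither node, only $a$, only $b$, or both. The term $B_0$ depends on neither $s$ nor $s'$, the term $B_a$ does not depend on $s'$, and $B_b$ does not depend on $s$. Hypercontractivity gives
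$$\mathbb E|B_a|^2|B_b|^2+\mathbb E|B_{ab}|^2\le C\,\Gamma(c).$$

Expand $\sigma_\tau$ to first order in $B_{ab}$. The remainder has expectation $O(\tau^{-3}\Gamma(c))$. The function $B_{ab}$ has mean zero in the variables below $a$, and also in those below $b$. The expectation of the linear term therefore equals
$$\mathbb E\big[D\sigma_\tau(B_0+B_a+B_b)-D\sigma_\tau(B_0+B_a)-D\sigma_\tau(B_0+B_b)+D\sigma_\tau(B_0)\big]B_{ab}.$$
This is bounded by $C\tau^{-3}\,\mathbb E|B_a||B_b||B_{ab}|\le C\tau^{-3}\Gamma(c)$.

Next let $H(t,t'):=\mathbb E\sigma_\tau(B_0+tB_a+t'B_b)$. Since $B_a$ and $B_b$ have mean zero in the variables below $a$ and $b$ respectively, $\partial_tH(0,t')=\partial_{t'}H(t,0)=0$. Taylor's formula in both variables gives
$$H(1,1)-H(1,0)-H(0,1)+H(0,0)=\int_0^1\!\!\int_0^1(1-t)(1-t')\,\partial_t^2\partial_{t'}^2H\,dt\,dt'=O(\tau^{-3}\Gamma(c)).$$

Thus, up to $O(\tau^{-3}\Gamma(c))$, the value $g(y)$ is a function of $s$ plus a function of $s'$. Now suppose that $y$ is constant below each child of $c$. All mixed second differences of $g$ in these $m$ labels are $O(\tau^{-3}\Gamma(c))$. By telescoping, $g$ is within $O(\tau^{-3}\Gamma(c))$ of a sum of functions of one label each. Consequently, with the other labels fixed, changing the joint law of these $m$ labels while keeping its marginals changes $\mathbb Eg$ by $O(\tau^{-3}\Gamma(c))$.

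*Step 3: comparison of scales.* Fix $u\in V_{\ell+1}$ and all labels that are not below $u$. Let $G_k$ be the mean of $g$ when the refinement below $u$ uses the scale $k$. Let $G'_k$ be its mean when the nodes at distance $k$ below $u$ receive independent uniform labels, which their descendants inherit.

We pass from $G_k$ to $G'_k$ by replacing the labels $(s_c+i)_i$ with independent ones at each node $c$ at distance $k-1$ below $u$. We pass from $G_{k+1}$ to $G'_k$ by replacing them with the equal labels $(s_c)_i$ at each node at distance $k$. Both replacements keep the marginals uniform, so Step 2 gives
$$\sum_{k=1}^{h-1}|G_{k+1}-G_k|\le C\tau^{-3}\sum_{c\text{ below }u}\Gamma(c).$$
The averages of $G_k$ over two residue classes modulo $m$ differ by at most $m/h$ times the left-hand side.

We now change the labels of $V_{\ell+1}$ one at a time and use (A.1). This gives $|\mathbb Eg(y)-\mathbb Eg(y')|\le C\tau^{-3}/h$, and hence
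$$|\mathbb E\sigma(P^y)-\mathbb E\sigma(P^{y'})|\le2\tau+C\tau^{-3}/h .$$
The choice $\tau=h^{-1/4}$ proves the lemma. ∎
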